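# Individual Fairness from Noisy Complaints about Binary Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for individual fairness under an unknown similarity function rely on auditors who see the learner's probabilities and never err. Bechavod, Jung and Wu (2020) asked what can be done when the auditor sees only binary decisions. We study an auditor who is shown an accepted and a rejected individual and complains at random, with a known probability that decreases with their distance. No individual need appear twice.

We determine, for every similarity function, which fairness requirements a no-regret learner can enforce from this feedback. Up to arbitrarily small slack, the requirement "individuals within distance $r$ receive acceptance probabilities within $R$" is enforceable if and only if a VC-type dimension at scale $(r,R)$ is finite. One algorithm attains this limit for all similarity functions, under adversarial arrivals and with regret $\sqrt{T\ln|\mathcal F|}$. It enforces the Lipschitz condition with factor $1$ for Euclidean and $\ell_1$ distances in any unknown feature space. For general metrics it enforces factor $3$, and no smaller factor is possible.

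The guarantee covers almost all pairs between *any* two sufficiently large groups. In batches of $k$ individuals, groups of size of order $\log(kT)$ can be protected, and groups of size of order $\sqrt{k+\log T}$ can be protected in polynomial time. The first dependence on $k$ is optimal. The exponent in the second is optimal under the planted clique conjecture.

## 1 Introduction

A classifier that allocates loans or admissions can satisfy every group-level parity constraint imposed on it and still treat two nearly identical applicants very differently. *Individual fairness* (Dwork et al., 2012) rules this out. It bounds the difference between two people's acceptance probabilities by a task-specific distance $d$. The main obstacle to using it is that nobody can write $d$ down.

Gillen et al. (2018) proposed replacing the distance by a human *auditor* who recognizes violations. Bechavod, Jung and Wu (2020), henceforth BJW, showed that this works with no structural assumption on $d$. Their auditor, however, reads the learner's probabilities, compares their differences with $d$, and is always right. People usually see only who was accepted and who was rejected, and their objections are erratic.

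This changes the problem, because even a perfectly fair policy separates similar people from time to time and draws complaints. A learner that honors every complaint gives up the policies it was meant to compete with. It cannot average the noise away pair by pair, because each pair may be seen only once. It can average over many pairs, but that appears to lead back to a group-level guarantee.

We show that pairwise guarantees can nevertheless be recovered, and we determine exactly which ones.

### 1.1 Overview of Model and Results

In each of $T$ rounds, the learner deploys a mixture of hypotheses from a class $\mathcal F$. A batch of $k$ individuals arrives, and each is accepted or rejected. For every pair with different outcomes, the auditor complains independently with probability $\phi(d(x,x'))$. The decreasing response curve $\phi$ is known, for example $\phi(d)=1-d$. The function $d$ is unknown and need have no relation to the learner's features.

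Let $\dim_d(r,R)$ be the largest $n$ for which some $n$ individuals can be split in every possible way into those within distance $r$ of another individual and those farther than $R$ from that individual.

- **A Single Algorithm for Every Similarity Function (Theorem 4.1).** With high probability, the algorithm has regret at most $\sqrt{T\ln|\mathcal F|}$ against the best fair policy. In all but $O(\sqrt{T\ln|\mathcal F|})$ rounds, the following holds for all $r\le R$ and *all* groups $G,H$ of at least $g$ individuals. The fraction of pairs in $G\times H$ at distance at most $r$ whose acceptance probabilities differ by more than $R+3\epsilon$ is
$$O\big((s/g)^{1/v}\big),\qquad v=\max\{1,\dim_d(r,R)\}.$$
Here $s=O(\sqrt{k+\log T})$ in polynomial time, or $s=O(\log kT)$ in quasi-polynomial time. Hidden constants depend on $\epsilon$, $\phi$ and the confidence level. The theorem also covers auditors who see probabilities but are only slightly better than a coin flip.

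- **A Characterization of Enforceable Fairness (Theorem 5.2, Corollary 5.3).** For *every* $d$ with $\dim_d(r,R)=\infty$, every no-regret learner violates any slightly stricter requirement on a constant fraction of pairs, for all $T$ and all even $k$. The algorithm therefore reaches the limit for each $d$ separately. In particular:

| Similarity function | Enforceable bound on the gap, up to $O(\epsilon)$ |
|---|---|
| Mahalanobis, or $\ell_p$ with $1\le p\le2$, in any unknown feature space | $d$ |
| Ultrametric, or a norm in fixed dimension | $d$ |
| Arbitrary metric | $3d$, and no smaller multiple |
| No triangle inequality | none, in the worst case |

- **Optimal Group Sizes and Generalization (Sections 5.2 and 6).** We prove lower bounds matching both dependences of $s$ on $k$, and show that the exponent $1/v$ is optimal up to a constant factor. For i.i.d. arrivals, the average policy is accurate and fair on the population.

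Our auditor is incomparable with that of BJW. It sees less and makes mistakes, but it responds to every pair with different outcomes, whereas theirs names a single pair. Our guarantees also need large batches, which Proposition 5.6 shows is unavoidable. The constants are large and we have not optimized them.

### 1.2 Related Work

**Questions of BJW and Gillen et al.** BJW list auditing from binary decisions among their open directions, and Gillen et al. (2018) ask about feedback that is not exactly consistent with a metric. Neither paper fixes a model; ours is in Section 2. Bechavod and Roth (2023) and Bechavod (2024) allow panels of auditors and one-sided labels. The latter obtains regret $O(\sqrt T)$ with $O(T^{3/4})$ violations by an oracle-efficient algorithm. In all these works, auditors see probabilities and their (aggregated) reports are treated as correct. Square-root rates in $T$ are known when constraints are revealed exactly (Sinha and Vaze, 2024). Our concern is which constraints can be extracted from the feedback at all.

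The closest work on noisy feedback is by Kim, Reingold and Rothblum (2018). From unbiased noisy distances they enforce the Lipschitz condition *on average* over each set in a fixed collection of sets of pairs. This gives pairwise guarantees within sets of small average distance. Our guarantees are pairwise at every distance scale, in the sense of Rothblum and Yona (2018), and hold within all sufficiently large groups. Ilvento (2019) learns a metric from distance and comparison queries. Shah (2026) uses repeated noisy queries on a fixed pool. Huang, Jiradilok and Mossel (2026) denoise distances between points sampled from a metric measure space under a lower bound on the mass of balls. We assume no distribution, and in our setting the distances generally cannot be recovered.

Several of our tools are borrowed. Our dimension is the VC dimension of a partial concept class (Alon et al., 2021). Lovász and Szegedy (2010) showed that excluding a bipartite pattern removes the randomness from graph limits, which is the intuition behind our characterization. Lemma 3.2 adapts dependent random choice (Fox and Sudakov, 2011) to partial matrices, in the spirit of the Zarankiewicz-type bounds of Fox et al. (2017) and Hunter et al. (2024). Our detector uses the semidefinite relaxation of the cut norm studied by Alon and Naor (2006). The Lagrangian loss in Section 4 and the averaging argument in Section 6 come from BJW. Taking a constant-size step on a violated constraint is familiar from the switching subgradient method used by Kim et al.

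## 2 Model and Preliminaries

Let $\mathcal F$ be a finite class of at least two hypotheses $f:\mathcal X\to\{0,1\}$, one of them constant. A *policy* $\pi\in\Delta\mathcal F$ assigns the score $\pi(x)=\mathbb E_{f\sim\pi}f(x)$. A *similarity function* is any symmetric $d:\mathcal X^2\to[0,1]$. Metrics may assign distance zero to distinct points.

### 2.1 Online Batch Classification with Binary Decisions

Round $t$ proceeds as follows.

1. The learner deploys $\pi^t$.
2. The environment, knowing $\pi^t$ and the past, chooses $k\ge2$ individuals $x_i^t$ with labels $y_i^t\in\{0,1\}$.
3. The learner accepts individual $i$ with probability $\pi^t(x_i^t)$.
4. The learner observes the labels and the auditor's responses.

Within a round we write $p_i=\pi^t(x_i^t)$ and $d_{ij}=d(x_i^t,x_j^t)$. Our learner implements step 3 by drawing one uniform $\theta\in[0,1)$. It accepts $P=\{i:p_i>\theta\}$ and rejects $\bar P=[k]\setminus P$. The lower bounds allow any implementation.

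The loss is $\mathrm{Err}^t(\pi)=\frac1k\sum_i|\pi(x_i^t)-y_i^t|$. Let $Q$ be the set of policies with $|\pi(x_i^t)-\pi(x_j^t)|\le d(x_i^t,x_j^t)$ for all $t,i,j$. It contains the constant hypothesis. We define
$$\mathrm{Regret}=\sum_{t=1}^T\mathrm{Err}^t(\pi^t)-\min_{\pi\in Q}\sum_{t=1}^T\mathrm{Err}^t(\pi).$$

**Definition 2.1 (Violation).** An ordered pair $(i,j)$ is an *$(r,R)$-violation* if $d_{ij}\le r$ and $p_i-p_j>R$.

### 2.2 Auditors

**Definition 2.2 (Decision auditor).** Let $\phi:[0,1]\to[0,1]$ be a known continuous function with $\phi(a)-\phi(b)\ge\kappa(b-a)$ for all $a\le b$, where $\kappa>0$. For each $(i,j)\in P\times\bar P$, the auditor returns an independent complaint bit $c_{ij}$ with mean $\phi(d_{ij})$.

The feedback depends only on $\phi\circ d$, so some knowledge of $\phi$ is needed to give $d$ a scale. An auditor who skips pairs at random is covered by rescaling $\phi$.

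Our algorithm needs only the following weaker property. Fix $\epsilon\in(0,1/3]$ and $\gamma\in(0,1]$.

**Definition 2.3 (Weak auditor).** An auditor is *$(\epsilon,\gamma)$-weak* if the learner can compute from its responses numbers $e_{ij}\in[-1,1]$, for $(i,j)\in P\times\bar P$, with the following property. Given everything before step 4, they are independent, and their means $\mu_{ij}$ satisfy
$$p_i-p_j\le d_{ij}+\epsilon\ \Rightarrow\ \mu_{ij}\le0,\qquad p_i-p_j>d_{ij}+2\epsilon\ \Rightarrow\ \mu_{ij}\ge\gamma.\tag{1}$$
The means may otherwise be chosen adversarially.

**Observation 2.4.** *A decision auditor is $(\epsilon,\kappa\epsilon)$-weak for every $\epsilon$.*

*Proof.* Put $e_{ij}=0$ if $p_i-p_j<\epsilon$. Otherwise put $e_{ij}=c_{ij}-\phi(p_i-p_j-\epsilon)$. Then $\mu_{ij}=\phi(d_{ij})-\phi(p_i-p_j-\epsilon)$, which satisfies (1). ∎

A second example is an auditor who sees the scores and says of each pair whether $p_i-p_j>d_{ij}+\epsilon$. If the answers are independent and each is correct with probability at least $(1+\gamma)/2$, encoding them as $\pm1$ gives (1).

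### 2.3 The Dimension of a Similarity Function

**Definition 2.5 (Dimension).** Let $0\le r\le R$. Individuals $z_1,\dots,z_n$ are *$(r,R)$-shattered* if for every $S\subseteq[n]$ there is $x_S\in\mathcal X$ with
$$d(x_S,z_a)\le r\ \text{ for }a\in S,\qquad d(x_S,z_a)>R\ \text{ for }a\notin S.$$
We write $\dim_d(r,R)$ for the supremum of such $n$.

The dimension is nonincreasing in $R$. The algorithm is never told its value.

## 3 From Complaints to Constraints

We first show that many violations force a block of pairs that are almost all violated. We then show how to turn such a block into a linear constraint that is valid for every fair policy. Throughout, $s$ is a positive integer and
$$\xi=\gamma\epsilon^2/250.$$

### 3.1 Witnesses

**Definition 3.1 (Witness).** A *witness* is a pair of sets $A,B\subseteq[k]$, each of size $s$, such that $\min_{i\in A}p_i-\max_{j\in B}p_j\ge2\epsilon$, and $p_i-p_j>d_{ij}+2\epsilon$ for all but at most $\xi s^2$ pairs of $A\times B$.

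Given $r\le R$, call a pair *near* if $d_{ij}\le r$ and *far* if $d_{ij}>R$. Some pairs may be neither.

**Lemma 3.2.** *Let $v\ge\max\{1,\dim_d(r,R)\}$ be an integer and let $A,B\subseteq[k]$ be nonempty. Suppose every $s\times s$ subrectangle of $A\times B$ has more than $\xi s^2$ far pairs. Then the number of near pairs in $A\times B$ is at most*
$$\frac5\xi\,|A||B|\left(\frac{s}{\min\{|A|,|B|\}}\right)^{1/v}.$$

**High-Level Proof Idea.** If near pairs are plentiful, then $v$ random near neighbors of a suitable row have many common near rows. Far pairs occur in every large rectangle, so some of those rows are also far from further random columns. This realizes every pattern on $v+1$ columns.

*Proof.* We call the elements of $A$ rows and those of $B$ columns. The hypothesis implies:

> (∗) If $A'\subseteq A$ and $|A'|\ge s$, then fewer than $s$ columns are far from at most $\xi|A'|$ rows of $A'$.

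Otherwise, take $s$ such columns and the $s$ rows of $A'$ with the fewest far entries in them. This rectangle has at most $\xi s^2$ far pairs.

Put $m=s\xi^{-v}$ and $u=2^{v+2}(v+1)s\le16^vs$. Call a tuple in $B^v$ *poor* if fewer than $m$ rows are near all its entries. For a row $i$, let $B_i$ be its set of near columns and let $n_i$ be the number of poor tuples in $B_i^v$. We claim that
$$|B_i|<u\quad\text{or}\quad|B_i|^v\le2(v+1)n_i.\tag{2}$$

Suppose both fail, and draw $j_1,\dots,j_{v+1}$ independently and uniformly from $B_i$. For $S\subsetneq[v+1]$, let $A_S$ be the set of rows near $j_a$ for all $a\in S$. With probability greater than $1/2$, none of the $v+1$ tuples obtained by omitting one entry is poor. In that case $|A_S|\ge m$ for every $S\subsetneq[v+1]$.

Now fix $S$ and condition on values of $(j_a)_{a\in S}$ with $|A_S|\ge m$. Reveal the other columns one at a time. Starting from $A_S$, keep only the rows far from each revealed column. While at least $s$ rows remain, (∗) shows that a step keeps more than a $\xi$ fraction of them, except with probability at most $s/u$. There are at most $v+1$ steps and $\xi^vm=s$. So, except with probability $(v+1)s/u$, some row survives. That row is near the columns indexed by $S$ and far from the others.

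These failure probabilities sum over $S$ to at most $1/2$. Hence, for some draw, every proper subset of $[v+1]$ is realized by a row. Row $i$ realizes the full set. Thus $v+1$ individuals are shattered, a contradiction. This proves (2).

Each poor tuple is counted by fewer than $m$ rows, so $\sum_in_i\le m|B|^v$. Let $\beta$ be the density of near pairs. By convexity and (2),
$$(\beta|B|)^v\le\frac1{|A|}\sum_i|B_i|^v\le u^v+\frac{2(v+1)m|B|^v}{|A|}.$$
Since $2(v+1)\le4^v$, this gives $\beta\le u/|B|+4\xi^{-1}(s/|A|)^{1/v}$. As $\beta\le1$, we may replace the first term by $\min\{1,u/|B|\}\le(u/|B|)^{1/v}\le16(s/|B|)^{1/v}$. Finally, $16\le1/\xi$. ∎

**Lemma 3.3.** *Suppose a round has no witness. Let $r\le R$, let $v\ge\max\{1,\dim_d(r,R)\}$ be an integer, and let $G,H\subseteq[k]$ have size at least $g\ge1$. The fraction of pairs in $G\times H$ that are $(r,R+3\epsilon)$-violations is at most*
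$$\frac{5}{\epsilon\xi}\Big(\frac sg\Big)^{1/v}.\tag{3}$$

*Proof.* For each multiple $a$ of $\epsilon$ in $[0,1-2\epsilon)$, let
$$A_a=\{i\in G:p_i>a+R+2\epsilon\},\qquad B_a=\{j\in H:p_j\le a\}.$$
There are at most $1/\epsilon$ such values. A violation $(i,j)$ lies in $A_a\times B_a$ for $a=\epsilon\lceil p_j/\epsilon\rceil$.

Every pair of $A_a\times B_a$ that is not far has $p_i-p_j>d_{ij}+2\epsilon$. So an $s\times s$ subrectangle with at most $\xi s^2$ far pairs would be a witness, and Lemma 3.2 applies to each nonempty $A_a\times B_a$. Its bound is nondecreasing in $|A|$ and $|B|$, so we may replace these by $|G|$ and $|H|$. Summing over $a$ gives (3). ∎

### 3.2 Detecting a Witness

A rectangle with many complaints need not give a valid constraint. It may mix violated pairs with pairs on which a fair policy has a much larger gap than ours. We therefore look for a distribution on pairs whose evidence is positive on *every* subrectangle of significant mass. This condition has a convex relaxation.

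Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Let
$$\|Y\|_{\mathrm{sdp}}=\max\sum_{i,j}Y_{ij}\langle a_i,b_j\rangle,$$
where the maximum is over Euclidean vectors $a_i,b_j$ of length at most one. We use three facts.

- The sum of $Y$ over any rectangle has absolute value at most $\|Y\|_{\mathrm{sdp}}$.
- $\|Y\|_{\mathrm{sdp}}\le\sum_{i,j}|Y_{ij}|$.
- If $Y$ is supported on an $s\times s$ rectangle, then $\|Y\|_{\mathrm{sdp}}\le s\|Y\|$.

The first two are immediate. For the third, bound each coordinate's contribution using $\|Y\|$ and apply Cauchy–Schwarz.

Let $\delta\in(0,1)$ and $\Lambda=\ln(2kT/\delta)$. The detector has two versions, which differ in $s$ and in the rectangles, or *windows*, that they examine.

| Version | $s$ | Windows |
|---|---|---|
| Polynomial | $\lceil5\sqrt{k+\Lambda}/\xi\rceil$ | $P\times\bar P$, if nonempty |
| Exhaustive | $\lceil100\Lambda/\xi^2\rceil$ | all $s\times s$ subrectangles of $P\times\bar P$ |

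> **Algorithm 1 (Detector).** For each window $U$, find a feasible solution within $\xi$ of the optimum of
> $$\begin{aligned}\text{minimize}\quad&\xi s\,\|W\|_*+\|Y\|_{\mathrm{sdp}}\\ \text{subject to}\quad&W\text{ is a probability distribution on }U,\\&Y_{ij}\le W_{ij}(e_{ij}-\gamma)\quad\text{for all }(i,j)\in U.\end{aligned}$$
> If some solution found has value at most $5\xi$, output its $W$. Otherwise output *null*.

Each program is a semidefinite program, solvable to this accuracy in time $\mathrm{poly}(k,s,1/\xi)$.

Let $E=e-\mu$ be the noise matrix. Call a round *clean* if the restriction of $E$ to every window has operator norm at most $\xi s$.

**Lemma 3.4.** *Given everything before step 4, a round is clean with probability at least $1-\delta/(2T)$.*

*Proof.* Consider an $n_1\times n_2$ window. For unit vectors $a,b$, Hoeffding's inequality gives $\Pr[a^\top Eb>z]\le e^{-z^2/2}$. The two unit spheres have $1/4$-nets of sizes at most $9^{n_1}$ and $9^{n_2}$, and the operator norm is at most twice the maximum over the nets. Since $8\ln9<25$, with probability at least $1-\delta'$ the norm is at most $5\sqrt{n_1+n_2+\ln(1/\delta')}$.

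For the polynomial version, take $\delta'=\delta/(2T)$. For the exhaustive version, take $\delta'=k^{-2s}\delta/(2T)$ and a union bound over windows. The resulting bound is at most $10\sqrt{s\Lambda}\le\xi s$. ∎

**Lemma 3.5 (Completeness).** *If a clean round has a witness with $A\subseteq P$ and $B\subseteq\bar P$, the detector does not output null.*

*Proof.* Take a window containing $A\times B$, and let $W$ be uniform on $A\times B$. Let $D_{ij}$ be the indicator of $p_i-p_j\le d_{ij}+2\epsilon$, and put $Y_{ij}=W_{ij}(E_{ij}-2D_{ij})$.

By (1), $\mu_{ij}-\gamma\ge-2D_{ij}$, so $(W,Y)$ is feasible. We have $\|W\|_*=1/s$ and
$$\|Y\|_{\mathrm{sdp}}\le s\cdot\frac{\xi s}{s^2}+2\xi=3\xi.$$
So the optimum is at most $4\xi$. ∎

**Lemma 3.6 (Soundness).** *Suppose the detector outputs $W$ in a clean round. Then every $u\in[0,1]^k$ with $u_i-u_j\le d_{ij}$ for all $i,j$ satisfies*
$$\sum_{i,j}W_{ij}\big[(p_i-p_j)-(u_i-u_j)\big]\ge\epsilon/4.$$

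*Proof.* Let $A\times B$ be any subrectangle of the window on which $\mu\le0$. On it, feasibility gives $\gamma W_{ij}\le W_{ij}E_{ij}-Y_{ij}$. Passing to a submatrix does not increase the operator norm, so
$$\gamma\,W(A\times B)\le\xi s\|W\|_*+\|Y\|_{\mathrm{sdp}}\le5\xi.\tag{4}$$

Put $h=p-u$, and cover $[-1,1]$ by at most $5/\epsilon$ intervals $[a,a+\epsilon/2]$. For each interval, consider the part of the window in
$$\{i:h_i\in[a,a+\epsilon/2]\}\times\{j:h_j\ge a-\epsilon/2\}.$$
There $h_i-h_j\le\epsilon$, so $p_i-p_j\le d_{ij}+\epsilon$ and $\mu_{ij}\le0$. Thus (4) applies.

These rectangles cover all pairs of the window with $h_i-h_j\le\epsilon/2$. The $W$-mass $q$ of such pairs is therefore at most $25\xi/(\gamma\epsilon)=\epsilon/10$. Since $h_i-h_j\ge-2$ always,
$$\sum_{i,j}W_{ij}(h_i-h_j)\ge(1-q)\frac\epsilon2-2q\ge\frac\epsilon2-\frac{5q}2\ge\frac\epsilon4.\qquad∎$$

Soundness uses no property of $d$. It also holds for all fair $u$ at once, so the comparator may be chosen after seeing the noise.

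## 4 Achieving No Regret and Fairness Simultaneously

### 4.1 Exponential Weights

> **Algorithm 2.** Let $\pi^1$ be uniform on $\mathcal F$, and let $\eta=2\sqrt{\ln|\mathcal F|/T}$. In round $t$:
> 1. Deploy $\pi^t$, draw the decisions using a common threshold, and run Algorithm 1.
> 2. If it outputs $W$, set $\mathrm{Gap}^t(f)=\sum_{i,j}W_{ij}(f(x_i^t)-f(x_j^t))$. Otherwise set $\mathrm{Gap}^t=0$.
> 3. Let $\mathcal L^t=\eta\,\mathrm{Err}^t+\frac\epsilon8\mathrm{Gap}^t$. Multiply the weight of each $f$ by $\exp(-\mathcal L^t(f))$ and normalize.

A round takes time $\mathrm{poly}(k,s,|\mathcal F|,1/\xi)$ with the polynomial detector. The exhaustive detector multiplies this by at most $k^{2s}$.

**Theorem 4.1.** *Fix any similarity function $d$, any environment and any $(\epsilon,\gamma)$-weak auditor. With probability at least $1-\delta$, Algorithm 2 satisfies both of the following.*

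1. ***Accuracy:*** $\mathrm{Regret}\le\sqrt{T\ln|\mathcal F|}$.
2. ***Fairness:*** *There is a set of at most*
$$T_0=512\,\epsilon^{-3}\sqrt{T\ln|\mathcal F|}+2\epsilon^{-1}\ln(2/\delta)$$
*exceptional rounds. In every other round, for all $r\le R$, all integers $v\ge\max\{1,\dim_d(r,R)\}$, all $g\ge1$ and all $G,H\subseteq[k]$ of size at least $g$, the fraction of $(r,R+3\epsilon)$-violations in $G\times H$ is at most $\frac5{\epsilon\xi}(s/g)^{1/v}$.*

*Proof.* By Lemma 3.4, all rounds are clean with probability at least $1-\delta/2$. Let $I_t$ indicate that the detector outputs a distribution in round $t$, and let $M=\sum_tI_t$.

The values of $\mathcal L^t$ lie in an interval of length $\eta+\epsilon I_t/4$. Extend $\mathcal L^t$ linearly to policies. By Hoeffding's lemma,
$$\ln\mathbb E_{f\sim\pi^t}e^{-\mathcal L^t(f)}\le-\mathcal L^t(\pi^t)+\frac{\eta^2}4+\frac{\epsilon^2I_t}{64}.$$
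The left sides sum to $\ln\big(|\mathcal F|^{-1}\sum_fe^{-\sum_t\mathcal L^t(f)}\big)$. For every policy $\pi^*$, this is at least $-\ln|\mathcal F|-\sum_t\mathcal L^t(\pi^*)$. Since $\eta^2T/4=\ln|\mathcal F|$,
$$\sum_t\big(\mathcal L^t(\pi^t)-\mathcal L^t(\pi^*)\big)\le2\ln|\mathcal F|+\frac{\epsilon^2M}{64}.$$

Let $\pi^*$ be the best policy in $Q$. If all rounds are clean, Lemma 3.6 shows that the left side is at least $\eta\,\mathrm{Regret}+\epsilon^2M/32$. Hence
$$\eta\,\mathrm{Regret}+\frac{\epsilon^2M}{64}\le2\ln|\mathcal F|.$$
This proves the accuracy bound. Since $\mathrm{Regret}\ge-T$, it also gives
$$M\le256\,\epsilon^{-2}\sqrt{T\ln|\mathcal F|}\tag{5}$$
when $T\ge\ln|\mathcal F|$. For smaller $T$, (5) follows from $M\le T$.

Let $J_t$ indicate that round $t$ has a witness. This is determined before the threshold is drawn. A fixed witness has $A\subseteq P$ and $B\subseteq\bar P$ with probability at least $2\epsilon$. By Lemmas 3.4 and 3.5, if $J_t=1$ then $I_t=1$ with conditional probability at least $\epsilon$. In that case the conditional mean of $e^{-I_t}$ is at most $1-\epsilon(1-1/e)\le e^{-\epsilon/2}$.

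It follows that $\exp\big(\sum_{\tau\le t}(\epsilon J_\tau/2-I_\tau)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_tJ_t\le\frac2\epsilon\big(M+\ln(2/\delta)\big).$$
Together with (5), this shows that at most $T_0$ rounds have a witness. Lemma 3.3 applies to all other rounds. ∎

The groups in Theorem 4.1 may be chosen in hindsight and need not be describable by the learner's features. For example, take $G=[k]$, and let $H$ be the set of individuals on the losing side of more than $\beta k$ violations. In a non-exceptional round, $|H|<s(5/(\epsilon\xi\beta))^v$. With the exhaustive detector and fixed parameters, only $O(\log kT)$ people are in this position.

**Remark 4.2 (Adversarial reports).** Independence is used only in Lemma 3.4. Suppose an adversary sees the responses and then rewrites up to $m$ of them in each round. This changes $E$ by at most $2\sqrt m$ in Frobenius norm. The theorem then holds for the polynomial detector with $s=\lceil(5\sqrt{k+\Lambda}+2\sqrt m)/\xi\rceil$. So $o(k^2)$ corrupted responses per round add only $o(k)$ to $s$.

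### 4.2 Bounds for Specific Similarity Functions

A distance $D$ has *negative type* if $D(x,x')=\|\Phi(x)-\Phi(x')\|^2$ for some map $\Phi$ into a Hilbert space. This includes $\ell_p$ distances for $1\le p\le2$ in any dimension (Schoenberg, 1938), and hence all Mahalanobis distances.

**Lemma 4.3.** *Let $d=\min\{1,D\}$ and $r<R$.*

1. *If $D$ is a metric, then $\dim_d(r,3r)\le1$.*
2. *If $D$ is an ultrametric, then $\dim_d(r,r)\le1$.*
3. *If $D$ has negative type, then $\dim_d(r,R)\le1+128r^2/(R-r)^2$.*
4. *If $D$ is induced by a norm on $\mathbb R^\ell$, then $\dim_d(r,R)\le1+\ell\log_2(1+2r/(R-r))$.*

The proof is in Appendix A.

**Corollary 4.4.** *In the four cases of Lemma 4.3, let $(L,v)$ be, respectively,*
$$(3,1),\qquad(1,1),\qquad\big(1,\lceil1+128/\epsilon^2\rceil\big),\qquad\big(1,\lceil1+\ell\log_2(1+2/\epsilon)\rceil\big).$$
*In every non-exceptional round, for all $G,H$ of size at least $g$, the fraction of pairs in $G\times H$ with $p_i-p_j>L\,d_{ij}+6\epsilon$ is at most*
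$$\beta(g)=\frac5{\epsilon^2\xi}\Big(\frac sg\Big)^{1/v}.$$

*Proof.* For such a pair, let $r=\epsilon\lceil d_{ij}/\epsilon\rceil$. Put $R=3r$ in the first case and $R=r+\epsilon$ in the others. The pair is an $(r,R+3\epsilon)$-violation. In particular $r<1-3\epsilon$, so at most $1/\epsilon$ values of $r$ occur. Sum the bound of Theorem 4.1 over them. ∎

## 5 Lower Bounds

The lower bounds use a decision auditor and give the learner extra power. It may choose arbitrary scores in $[0,1]^k$ after seeing the batch. It then receives an independent complaint bit for *every* pair, whatever the decisions were.

All instances share the same data. Each round brings $k$ new individuals, where $k$ is even, and half of them have each label. The class is $\mathcal F=\{0,f\}$, where $f$ gives the correct label. An *instance* is therefore just a choice of $d$. A *cross pair* is a pair $(i,j)$ in one batch with labels $1$ and $0$, in that order.

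**Lemma 5.1.** *Suppose all cross pairs have distance at least $b$, and let $0<\zeta\le b$. Let $q$ be the fraction of cross pairs, over all rounds, with $p_i-p_j>b-\zeta$. Then $\mathrm{Regret}\ge T(\zeta-q)/2$.*

*Proof.* The loss in a round is $(1-\Delta)/2$, where $\Delta$ is the mean of $p_i-p_j$ over cross pairs. The policy $bf$ is fair and has $\Delta=b$. The learner's average $\Delta$ is at most $b-\zeta+q$. ∎

### 5.1 Finite Dimension Is Necessary

A *relabelling* of a similarity function $d_0$ is a function $d(x,x')=d_0(\tau(x),\tau(x'))$, for some map $\tau$. The learner may know $d_0$ but does not know $\tau$.

**Theorem 5.2.** *Let $d_0$ be any similarity function with $\dim_{d_0}(r,R)=\infty$, and let $0<\zeta\le R/2$. For every decision auditor, every even $k$, every $T$ and every learner, at least one of the following holds.*

1. *On some instance, the expected regret is at least $\zeta T/8$.*
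2. *On some relabelling of $d_0$, the expected number of $(r,R-2\zeta)$-violations is at least $\kappa\zeta^2k^2T/8$.*

**High-Level Proof Idea.** A large shattered set lets us scatter near pairs quasi-randomly among far pairs. We then build a second instance with almost the same complaint statistics, in which every cross distance is at least $R-\zeta$. Accuracy on the second instance forces violations on the first. Shattering does not control the exact distances, or the distances within each side, and these might reveal the near pairs. A regularity partition handles this.

*Proof.* For a function $F$ on a product of finite probability spaces, let
$$\|F\|_\square=\sup_{\varphi,\chi}\big|\mathbb E[\varphi(x)\chi(z)F(x,z)]\big|,$$
where $\varphi,\chi$ take values in $[0,1]$. We use the weak regularity lemma of Frieze and Kannan (1999) in the following form. For every $\omega>0$ there is $J$ such that, for any $[0,1]$-valued $K$, each of the two spaces has a partition into at most $J$ parts with $\|K-\bar K\|_\square\le\omega$. Here a bar denotes averaging over products of parts. (Refining by a rectangle that violates this bound raises $\mathbb E\bar K^2$ by more than $\omega^2$, so $J=2^{\lceil1/\omega^2\rceil}$ suffices.)

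Choose $\omega$ with $T2^{k^2}k^2\omega\le\zeta/4$. Take shattered $z_1,\dots,z_n$ with $n\ge J^4/\omega^2$, and the associated $x_S$. Put $\rho=\kappa\zeta$. Let $a$ be uniform in $[n]$, and let $S$ contain each element independently with probability $\rho$. Define
$$K(S,a)=\phi(d_0(x_S,z_a)),\qquad I(S,a)=\mathbf 1[a\in S],$$
and take the partitions given by the regularity lemma for $K$.

*Removing the near pairs.* For any rectangle $X'\times Z'$,
$$\big|\mathbb E[\mathbf 1_{X'\times Z'}(I-\rho)]\big|\le\mathbb E_S\Big|\frac1n\sum_{a\in Z'}(I(S,a)-\rho)\Big|\le n^{-1/2}.$$
Summing over products of parts gives $\mathbb E|\bar I-\rho|\le J^2n^{-1/2}\le\omega$.

Let $\tilde K=\min\{\bar K,\phi(R-\zeta)\}$. We have $K\le\phi(R)+I$ and $\phi(R)+\rho\le\phi(R-\zeta)$. Hence $0\le\bar K-\tilde K\le|\bar I-\rho|$, and
$$\|K-\tilde K\|_\square\le2\omega.\tag{6}$$
Put $\tilde d=\phi^{-1}(\tilde K)$. Its values lie between $R-\zeta$ and $\max_{S,a}d_0(x_S,z_a)$.

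*Two worlds.* Independently give each individual with label $1$ a hidden type $S$, and each individual with label $0$ a hidden type $a$. In world 1, distances are those of $d_0$ between the corresponding points $x_S$ and $z_a$. This is a relabelling of $d_0$. World 0 is the same, except that distances between individuals with different labels are given by $\tilde d$.

The probability of a given table of complaints in one round is the expectation, over types, of a product with one factor in $[0,1]$ per pair. Change the cross factors from $K$ to $\tilde K$ one at a time. When changing the factor of $(i,j)$, fix all other types. The remaining factors then form a function of the type of $i$ times a function of the type of $j$. By (6), each change alters the probability by at most $2\omega$.

There are $k^2/4$ cross pairs and at most $2^{k^2}$ tables, and rounds are independent. So the total variation distance between the complete feedback in the two worlds is at most $T2^{k^2}k^2\omega\le\zeta/4$.

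*Conclusion.* Suppose the first alternative fails. Let $q$ be the fraction of cross pairs with $p_i-p_j>R-2\zeta$. Lemma 5.1 with $b=R-\zeta$ gives $\mathbb E_0q\ge3\zeta/4$, and therefore $\mathbb E_1q\ge\zeta/2$.

The scores in a round are independent of that round's types. In world 1, each cross pair has distance at most $r$ with probability $\rho$. So the expected number of violations is at least $\rho\cdot(\zeta/2)\cdot k^2T/4$. Some fixed assignment of types attains this bound. ∎

Consider the limit $k,T\to\infty$ with $\ln T\le k$, for a fixed decision auditor. Say that a learner *enforces* $(r,b)$ for $d_0$ if, for each fixed finite class $\mathcal F$:

- its worst-case expected regret, over all similarity functions, is $o(T)$; and
- its worst-case expected number of $(r,b)$-violations, over relabellings of $d_0$, is $o(k^2T)$.

As in BJW, the regret guarantee may not assume anything about the similarity function.

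**Corollary 5.3 (Characterization).** *Let $\psi_{d_0}(r)=\inf\{R\ge r:\dim_{d_0}(r,R)<\infty\}$. One polynomial-time learner enforces $(r,b)$ for $d_0$ whenever $b>\psi_{d_0}(r)$, for all $d_0$ and $r$. No learner enforces $(r,b)$ for $d_0$ if $r\le b<\psi_{d_0}(r)$.*

*Proof.* Run the polynomial version of Algorithm 2 with $\delta=1/T$, $\epsilon=1/\ln\min\{k,T\}$ and $\gamma=\kappa\epsilon$. If $b>\psi_{d_0}(r)$, fix $R<b$ with finite dimension. Relabelling does not increase the dimension, and eventually $R+3\epsilon\le b$. Both $T_0/T$ and (3) with $g=k$ tend to zero.

If $r\le b<\psi_{d_0}(r)$, apply Theorem 5.2 with $b<R<\psi_{d_0}(r)$ and $\zeta=(R-b)/2$. ∎

**Corollary 5.4 (The factor 3).** *Let $L,\alpha\ge0$ satisfy $L/3+\alpha<1$. Even if $d$ is promised to be a metric, every learner has, on some instance, either expected regret $\Omega(T)$ or $\Omega(k^2T)$ expected pairs with $p_i-p_j>Ld_{ij}+\alpha$. Without the promise, this holds for every $L$ and every $\alpha<1$.*

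*Proof.* Take points $z_a$ for $a\in\mathbb N$ and $x_S$ for finite $S\subset\mathbb N$. Give distinct points on the same side distance $2/3$. Any assignment of values in $[1/3,1]$ to pairs on opposite sides then gives a metric. Let $d_0(x_S,z_a)$ be $1/3$ if $a\in S$ and $1$ otherwise.

Apply Theorem 5.2 with $r=1/3$, $\zeta=(1-L/3-\alpha)/3$ and $R=1-\zeta$. Then $R-2\zeta=L/3+\alpha$. The values of $\tilde d$ lie in $[1-2\zeta,1]\subseteq[1/3,1]$, so both worlds in the proof are metrics.

For the last claim, replace the distance $1/3$ by $0$, and take $r=0$, $\zeta=(1-\alpha)/3$ and $R=1-\zeta$. ∎

### 5.2 Group Size, Batch Size and Rate

In this subsection $\phi(d)=1-d$. Call a learner *accurate* if its expected regret is at most $T/16$ when all distinct individuals are at distance $1/2$. On that instance, each round's complaints form the random graph $G(k,1/2)$. By Lemma 5.1, the fraction $q$ of cross pairs with $p_i-p_j>1/4$ then satisfies
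$$\mathbb Eq\ge1/8.\tag{7}$$

We use the planted clique conjecture (see Alon, Krivelevich and Sudakov, 1998, for the problem) in its detection form. It states that, for fixed $c>0$, every polynomial-time test has advantage $o(1)$ in distinguishing $G(k,1/2)$ from the same graph with a random planted clique of size at most $k^{1/2-c}$.

**Proposition 5.5.** *Fix $T$ and let $k,g\to\infty$. Suppose that either*

1. *$3g\le\log_2k$, or*
2. *$3g\le k^{1/2-c}$, the learner runs in polynomial time, and the planted clique conjecture holds.*

*For every accurate learner there are an ultrametric and groups $G^t,H^t$ of size at least $g$ such that the expected fraction of $(0,1/4)$-violations in $G^t\times H^t$, averaged over rounds, is at least $1/8-o(1)$.*

*Proof.* In each batch choose a uniformly random set $C$ of size $3g$. Put distance $0$ within $C$ and distance $1/2$ between all other distinct individuals. This is an ultrametric, and the complaint graph has a planted clique on $C$.

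In case 1, let $C'$ be an independent copy of $C$. The $\chi^2$-divergence of this graph from $G(k,1/2)$ is
$$\mathbb E\,2^{\binom{|C\cap C'|}2}-1\le\sum_{j=2}^{3g}\Big(\frac{9g^2}k\Big)^j2^{\binom j2}\le\sum_{j\ge2}\Big(\frac{9g^2}{\sqrt k}\Big)^j=o(1).$$
So (7) still holds up to $o(1)$. In case 2 the same follows by a hybrid argument over the $T$ rounds, applied to the test that runs the learner and accepts with probability $q$.

Let $G^t$ and $H^t$ be the members of $C$ with labels $1$ and $0$. With probability $1-o(1)$, all these sets have size at least $g$. Given their sizes, they are uniformly random and independent of the scores in round $t$. The expected average fraction of violations is therefore at least $1/8-o(1)$. Fix sets $C$ that attain this bound. ∎

Theorem 4.1 makes this fraction small when $T$ is a large constant and $g$ is a large multiple of $s$. So the order $\log k$ is optimal, and so is the exponent in $\sqrt k$ under the conjecture.

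**Proposition 5.6.** *For every accurate learner, every even $k$ and every $T$:*

1. *Some metric gives at least $kT/32$ expected $(0,1/4)$-violations.*
2. *For each fixed integer $a\ge2$, some $d$ with $\dim_d(0,0)<2a$ gives $\Omega(k^{2-2/(a+1)}T)$ expected $(0,1/4)$-violations.*

*Proof.* Let $\Gamma$ be a bipartite graph with $k/2$ vertices on each side. In each batch, place a uniformly permuted copy of $\Gamma$ on the cross pairs. Give each edge distance $0$ or $1$ by an independent fair coin. Give all other distinct pairs distance $1/2$, and set $d(x,x)=0$.

The complaints are exactly $G(k,1/2)$, so (7) holds. Each cross pair has distance zero with probability $2|\Gamma|/k^2$, independently of its round's scores. The expected number of violations is thus at least $|\Gamma|T/16$.

A perfect matching gives a metric, which proves the first claim. For the second, the standard random deletion method gives a $K_{a,a}$-free $\Gamma$ with $\Omega(k^{2-2/(a+1)})$ edges. If $2a$ individuals were shattered, at least $2^a\ge2a$ distinct individuals would be at distance zero from the first $a$. At least $a$ of them would differ from those $a$, giving a $K_{a,a}$. ∎

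So the fraction of violated pairs cannot vanish for bounded $k$, and the exponent $1/v$ in Theorem 4.1 is optimal up to a constant factor.

## 6 Generalization

Suppose now that all labelled individuals are drawn independently from a distribution $\mathcal D$. Let $\pi^{avg}=\frac1T\sum_t\pi^t$ and $\mathrm{err}(\pi)=\mathbb E_{\mathcal D}|\pi(x)-y|$. Let $\Pi$ be the set of policies that are fair on all of $\mathcal X^2$.

**Theorem 6.1.** *In each case of Corollary 4.4, both of the following hold with probability at least $1-3\delta$.*

1. ***Accuracy:***
$$\mathrm{err}(\pi^{avg})\le\min_{\pi\in\Pi}\mathrm{err}(\pi)+\sqrt{\frac{\ln|\mathcal F|}T}+\sqrt{\frac{2\ln(1/\delta)}T}.$$
2. ***Fairness:*** *For independent $x,x'$ drawn from $\mathcal D$,*
$$\Pr\big[|\pi^{avg}(x)-\pi^{avg}(x')|>L\,d(x,x')+7\epsilon\big]\le\frac2\epsilon\left(2\beta(k)+\frac{T_0}T+\sqrt{\frac{\ln(1/\delta)}{2T}}\right).$$

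*Proof.* Let $\pi^*$ minimize $\mathrm{err}$ over $\Pi\subseteq Q$. The difference $\mathrm{Err}^t(\pi^t)-\mathrm{Err}^t(\pi^*)$ lies in $[-1,1]$ and has conditional mean $\mathrm{err}(\pi^t)-\mathrm{err}(\pi^*)$. The first claim follows from Theorem 4.1, the Azuma–Hoeffding inequality and the linearity of $\mathrm{err}$.

For the second claim, let $\beta_t=\Pr_{x,x'}[\pi^t(x)-\pi^t(x')>Ld(x,x')+6\epsilon]$. This is the conditional mean of the corresponding fraction of the $k(k-1)$ ordered pairs in round $t$. In a non-exceptional round, that fraction is at most $2\beta(k)$. By Azuma–Hoeffding,
$$\sum_t\beta_t\le2\beta(k)T+T_0+\sqrt{T\ln(1/\delta)/2}.$$

We finish with the averaging argument of BJW. If $\pi^{avg}(x)-\pi^{avg}(x')>Ld(x,x')+7\epsilon$, then more than $\epsilon T$ of the deployed policies have a gap above $Ld(x,x')+6\epsilon$ on this pair. By Markov's inequality, this has probability at most $\sum_t\beta_t/(\epsilon T)$. Counting both orders of the pair gives the factor $2$. ∎

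## 7 Conclusion and Future Directions

With a perfect auditor, the geometry of the similarity function plays no role in online learning. With noisy complaints about decisions, it determines what can be enforced, through the function $\psi_d$. The learner can reach this limit without knowing the geometry.

Three questions remain. First, our bounds need large batches, especially for distances of negative type, and better finite-sample rates may be possible there. Second, individuals may coordinate their complaints strategically, in ways not covered by Remark 4.2. Third, we assume the response curve is known, and it would be useful to learn it from a few calibrated judgments.

## References

- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.
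- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Computing*, 2006.
- Y. Bechavod. Monotone individual fairness. ICML, 2024. arXiv:2403.06812.
- Y. Bechavod, C. Jung and Z. S. Wu. Metric-free individual fairness in online learning. NeurIPS, 2020. arXiv:2002.05474.
- Y. Bechavod and A. Roth. Individually fair learning with one-sided feedback. ICML, 2023. arXiv:2206.04475.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. ITCS, 2012.
- J. Fox, J. Pach, A. Sheffer, A. Suk and J. Zahl. A semi-algebraic version of Zarankiewicz's problem. *J. European Math. Soc.*, 2017.
- J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- S. Gillen, C. Jung, M. Kearns and A. Roth. Online learning with an unknown fairness metric. NeurIPS, 2018.
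- H. Huang, P. Jiradilok and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.
- Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Kővári–Sós–Turán theorem for hereditary families. arXiv:2401.10853, 2024.
- C. Ilvento. Metric learning for individual fairness. arXiv:1906.00250, 2019.
- M. P. Kim, O. Reingold and G. N. Rothblum. Fairness through computationally-bounded awareness. NeurIPS, 2018. arXiv:1803.03239.
- L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.
- G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. ICML, 2018. arXiv:1803.03242.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- S. Shah. Elicited adaptation: Auditable localized fairness via pairwise queries. arXiv:2611.19686, 2026.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

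## Appendix A: Omitted Details from Section 4

*Proof of Lemma 4.3.* If the upper threshold is at least $1$, the dimension is zero. Otherwise, every set shattered by $d$ is shattered by $D$, so we work with $D$. Let $z_1,\dots,z_n$ be shattered, with $n\ge2$.

*Parts 1 and 2.* The path $x_{\{1\}},z_1,x_{\{1,2\}},z_2$ has three steps, each of length at most $r$. So $D(x_{\{1\}},z_2)$ is at most $3r$ for a metric and at most $r$ for an ultrametric. Either bound contradicts shattering.

*Part 3.* Identify points with their images under $\Phi$, and put $x_{[n]}$ at the origin. Then $\|z_a\|\le\sqrt r$ for every $a$, and $\|x_S\|\le2\sqrt r$ for every nonempty $S$.

Let $m=\lfloor n/2\rfloor$. For $\sigma\in\{\pm1\}^m$, let $S(\sigma)$ contain $2a$ if $\sigma_a=1$, and $2a-1$ otherwise. Shattering gives
$$m(R-r)<\sum_{a=1}^m\sigma_a\big(\|x_{S(\sigma)}-z_{2a-1}\|^2-\|x_{S(\sigma)}-z_{2a}\|^2\big).$$
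Expand the squares and average over uniform $\sigma$. The terms $\sigma_a(\|z_{2a-1}\|^2-\|z_{2a}\|^2)$ have mean zero, so
$$m(R-r)<4\sqrt r\;\mathbb E\Big\|\sum_a\sigma_a(z_{2a-1}-z_{2a})\Big\|\le8r\sqrt m.$$
Hence $n\le2m+1\le1+128r^2/(R-r)^2$.

*Part 4.* The $2^{n-1}$ points $x_S$ with $1\in S$ lie within distance $r$ of $z_1$. Any two of them are more than $R-r$ apart, because some $z_a$ is near one and far from the other. Comparing volumes of balls gives $2^{n-1}\le(1+2r/(R-r))^\ell$. ∎
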